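# Restriction to a Single Swap Path for Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-swap increments of the unbiased $\widehat{\mathrm{MMD}}^2$ indicate how the labels must move to raise the statistic. We ask what happens if the reference distribution is restricted to the single continuous path that follows these increments through the observed labeling. The answer has three parts. First, the resulting $p$-value is a ratio of two one-dimensional integrals. It is exactly uniform for Gaussian labels, and uniform under relabeling up to an error bound that requires no condition on the kernel spectrum. Second, $m$ matrix–vector products bound this $p$-value from above, with an asymptotic loss of level that is exponentially small in $m$. Even the one-swap variance alone gives a valid normal critical value in the limit. Third, for every bounded characteristic kernel, the test has local efficiency one at small levels against every bounded direction of departure. The permutation test of the same statistic has efficiency $\lambda_l/\lambda_1$ along the $l$-th eigenfunction of the kernel.

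## 1 Introduction

The maximum mean discrepancy (MMD) test (Gretton et al., 2012) is usually calibrated by relabeling the pooled sample. Smaller reference sets can also give valid tests (Besag and Clifford, 1989; Ramdas et al., 2023). They can help when the Monte Carlo budget is limited (Koning and Hemerik, 2024) or when there are nuisance strata (Kim and Kim, 2026). Ho (2025) proposes reference sets made of paths of cross-swaps, and argues from the variance of one swap that they increase power. His tail bound needs this variance to be controlled along the whole path, whereas he computes it at the observed labeling.

Another line of work avoids relabeling. The spectral approximation of Gretton et al. (2009) uses an eigendecomposition and is justified for fixed kernels. Normal limits for the complete statistic hold in high dimension or at small bandwidth (Gao and Shao, 2023; Li and Yuan, 2024). The cross-MMD of Shekhar et al. (2022) is valid across these regimes, but splits the sample and loses a factor of about $\sqrt2$ in signal. The martingale MMD of Chatterjee and Ramdas (2025) has comparable empirical power. These methods aim to approach the power of the permutation test. To exceed it, one ordinarily changes the statistic, by spectral regularization (Hagrass et al., 2024; Lacroix et al., 2026) or by model selection, as in the asymptotically efficient smooth tests of Inglot and Ledwina (1996).

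**Our perspective.** Ho's construction suggests a question: *can the swap increments at the observed labeling, and the one path they point along, calibrate the test by themselves?* We show that they can, once the labels are allowed to move continuously. We keep the statistic and condition on the path. The resulting test uses no resampling, splitting or regularization parameter. To our knowledge, it is the first such calibration of the MMD that is asymptotically exact for every spectrum and more efficient than the permutation test.

Several ingredients are borrowed. Conditioning on a curve is the idea behind directional tests, which use rays (Fraser and Massam, 1985; Davison et al., 2014). Disintegration along a flow is used in Monte Carlo methods (Liu and Sabatti, 2000; Rotskoff and Vanden-Eijnden, 2019). We also use Lindeberg's method (Chatterjee, 2006) and quadrature bounds for matrix functions (Golub and Meurant, 2010). No theorem of Ho (2025) is assumed.

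**Contributions.**

- **Validity along one path.** The path $p$-value is exactly uniform for Gaussian labels (Theorem 2.3). Under relabeling it is nearly uniform whenever no row dominates the centered Gram matrix (Theorem 3.4). The kernel may depend on the pooled data.
- **Calibration from local quantities.** The one-swap variance gives a one-sided normal calibration with a sharp constant (Theorem 4.1). Matrix–vector products give valid $p$-values that decrease to the path $p$-value (Theorem 4.2).
- **Power.** For flat or diffuse spectra, two products reproduce the permutation $p$-value (Theorem 5.1). For a fixed kernel, the path test is as efficient at small levels as the Neyman–Pearson test that knows the alternative (Theorem 5.4).

Section 2 constructs the path, and Section 3 proves validity. Section 4 treats the approximations, and Section 5 treats power. Section 6 discusses implementation.

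## 2 Setup and Swap-Path Construction

### 2.1 Two-sample framework and notation

Let $Z_1,\dots,Z_N$ be the pooled sample, with group sizes $n_1,n_2\ge2$, and let $g_i\in\{0,1\}$ indicate the first group. Put
$$
\pi=\frac{n_1}N,\qquad \sigma^2=\pi(1-\pi),\qquad h=\frac1{n_1}+\frac1{n_2}=\frac1{N\sigma^2},\qquad x_i=\frac{g_i-\pi}{\sigma}.
$$
We assume $\pi\in[\pi_0,1-\pi_0]$ for a fixed $\pi_0>0$. Constants $C$ depend only on $\pi_0$. Under $H_0$, given the unlabeled sample, the labeling is uniform. Until Section 4.3, probabilities refer to this conditional law.

Let $K_{ij}=k(Z_i,Z_j)$, where the symmetric kernel $k$ may depend on the unlabeled sample. With $S_i=\sum_{j\ne i}K_{ij}$, define the U-centered matrix (Székely and Rizzo, 2014) by
$$
A_{ii}=0,\qquad A_{ij}=K_{ij}-a_i-a_j\ \ (i\ne j),\qquad a_i=\frac1{N-2}\Big(S_i-\frac{\sum_jS_j}{2(N-1)}\Big).
$$
Then $A\mathbf 1=0$ and $\operatorname{tr}A=0$. We assume $A\neq0$ and write
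$$
y=Ax,\qquad F=x^\top Ax,\qquad V=|y|^2,\qquad \eta=\frac{\max_i|Ae_i|^2}{\|A\|_F^2},\qquad \kappa=\frac{-\lambda_{\min}(A)}{\|A\|_F}.
$$
Note that $\eta\ge1/N$. Let $T$ be the unbiased $\widehat{\mathrm{MMD}}^2$, and let $p_{\rm perm}$ be its full permutation $p$-value.

### 2.2 One-swap increments and the path

**Lemma 2.1 (One-swap update).** *We have $T=c_NF$, where $c_N=\frac{(N-1)(N-2)}{N^2(n_1-1)(n_2-1)}$. Swapping $i$ in the first group with $j$ in the second changes $F$ by*
$$
\frac2\sigma\,(y_j-y_i)-\frac{2}{\sigma^2}A_{ij}.\tag{1}
$$

*Proof.* Subtracting $a_i+a_j$ from $K_{ij}$ leaves $T$ unchanged. Since $A\mathbf1=0$, each within-group block of $A$ sums to $g^\top Ag=\sigma^2F$, and each cross block sums to $-\sigma^2F$. Substitution gives $c_N$. The swap adds $(e_j-e_i)/\sigma$ to $x$, which gives (1). ∎

The term $A_{ij}$ is absent from the additive formula in Ho's Lemma 4.2. It is needed for an exact identity, but will prove negligible. Thus $y_i$ measures the gain from moving observation $i$ toward the first group. If every label drifts at a rate equal to its current gain, we obtain the *swap path* $t\mapsto e^{tA}x$. The statistic increases along this path, with derivative $2|Ae^{tA}x|^2$.

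For a concave $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$, set
$$
I_+=\int_0^\infty e^{\ell},\qquad I_-=\int_{-\infty}^0e^{\ell},\qquad \Pi(\ell)=\frac{I_+}{I_++I_-},
$$
with $\Pi(\ell)=1$ if $I_+=\infty$.

**Definition 2.2 (Path and one-swap $p$-values).** The path $p$-value is
$$
\boxed{\quad p_{\rm path}=\Pi(\ell_x),\qquad \ell_x(t)=\tfrac12\big(|x|^2-|e^{tA}x|^2\big).\quad}
$$
Let $v_*$ be the variance of the change in $T$ under one uniformly chosen cross-swap of the observed labeling. The one-swap $p$-value is
$$
\boxed{\quad p_{\rm swap}=1-\Phi\Big(T\big/\sqrt{v_*/(4h)}\Big),\quad}
$$
with $p_{\rm swap}=1$ if $v_*=0$.

Both are unchanged when $A$ is multiplied by a positive number. Unless stated otherwise, **we normalize $\|A\|_F=1$**.

### 2.3 Exact validity for Gaussian labels

**Theorem 2.3 (Exact pivot).** *Let $A\ne0$ be any symmetric matrix, let $G\sim N(0,I)$, and put*
$$
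\ell_G(t)=\tfrac12\big(|G|^2-|e^{tA}G|^2\big)+t\operatorname{tr}A .
$$
*Then $\Pi(\ell_G)$ is uniform on $[0,1]$, and $\mathbb E\,e^{\ell_G(t)/2}\le\cosh(t\|A\|_F)^{-1/2}$.*

*Proof.* Write $w_t(G)=e^{\ell_G(t)}$, $I(G)=\int w_t(G)\,dt$ and $p(G)=\Pi(\ell_G)$. If $A$ has a positive eigenvalue, then almost surely $w_t$ decays doubly exponentially as $t\to\infty$. Otherwise $\operatorname{tr}A<0$, and $w_t$ decays exponentially. The other tail is symmetric, so $I(G)<\infty$ almost surely.

A change of variables gives $\mathbb EH(G)=\mathbb E[H(e^{tA}G)w_t(G)]$ for $H\ge0$. Also $w_s(e^{tA}G)=w_{s+t}(G)/w_t(G)$, so
$$
I(e^{tA}G)=\frac{I(G)}{w_t(G)},\qquad p(e^{tA}G)=\frac{1}{I(G)}\int_t^\infty w_s(G)\,ds .
$$
For measurable $f\ge0$, it follows that
$$
\mathbb Ef(p(G))=\int\mathbb E\Big[f(p(G))\frac{w_{-t}(G)}{I(G)}\Big]dt
=\mathbb E\int f\big(p(e^{tA}G)\big)\frac{w_t(G)}{I(G)}\,dt=\int_0^1f .
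$$
Finally, Gaussian integration gives $\mathbb Ew_t^{1/2}=\prod_i\cosh(t\lambda_i(A))^{-1/2}$. The function $z\mapsto\log\cosh\sqrt z$ is concave and vanishes at zero. It is therefore subadditive, which gives the bound. ∎

## 3 Validity Along the Swap Path

We now replace Gaussian labels by actual labels. Concavity reduces the problem to a bounded stretch of the path, where the $p$-value is a smooth function of the labels.

### 3.1 Truncating the path

For $R>0$, let
$$
\Pi_R(\ell)=\int_0^Re^\ell\Big/\int_{-R}^Re^\ell,\qquad \omega_R(\ell)=\min\{1,\ e^{\ell(R)}+e^{\ell(-R)}\}.
$$

**Lemma 3.1 (Stability).** *Let $\ell,\tilde\ell$ be concave and vanish at zero.*

*(a) $\Pi(\ell)\le e^{-\ell(-\tau)}$ for every $\tau>0$.*

*(b) $|\Pi(\ell)-\Pi_R(\ell)|\le\omega_R(\ell)$.*

*(c) If $\tilde\ell\ge\ell-\varepsilon$ on $[0,R]$ and $\tilde\ell\le\ell+\varepsilon$ on $[-R,0]$, then $\Pi(\ell)-\Pi(\tilde\ell)\le C(\varepsilon+\omega_R(\ell))$. If $|\tilde\ell-\ell|\le\varepsilon$ on $[-R,R]$, the same bound holds for $|\Pi(\ell)-\Pi(\tilde\ell)|$.*

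*Proof.* For (a), we may assume $\ell(-\tau)>0$, in which case $I_+<\infty$. Concavity gives $\ell(t)\le\ell(t-\tau)-\ell(-\tau)$ for $t\ge0$. Exponentiate and integrate.

Likewise $\ell(R+t)\le\ell(R)+\ell(t)$ for $t\ge0$. So if $\ell(R)<0$, then $I_+$ is finite and $\int_R^\infty e^\ell\le e^{\ell(R)}I_+$. The same holds on the left, proving (b).

For (c), we may assume $\varepsilon\le\frac12$ and $\omega=\omega_R(\ell)\le\frac14$. The tail bounds give
$$
\tilde I_+\ge e^{-\varepsilon}(1-\omega)I_+,\qquad \tilde I_-\le e^\varepsilon I_-/(1-e^\varepsilon\omega).
$$
Hence the log odds fall by at most $C(\varepsilon+\omega)$. Reflecting $t$ gives the two-sided statement. ∎

### 3.2 Comparison with independent labels

For $z\in\mathbb R^N$ and $r\ge1$, put
$$
F_r(z)=z^\top A^rz,\qquad F_r^\circ(z)=\operatorname{tr}A^r+\sum_{i\ne j}(A^r)_{ij}z_iz_j .
$$
Let $\widehat V$ be the one-swap variance of $F$ divided by $8h$. When $\widehat V>0$,
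$$
p_{\rm swap}=1-\Phi\big(F/\sqrt{2\widehat V}\big)=\Pi\big(t\mapsto-tF-t^2\widehat V\big).\tag{2}
$$

**Lemma 3.2 (Coupling).** *The vector $x$ can be coupled with a vector $\xi$ of independent standardized Bernoulli$(\pi)$ variables so that, for every $r\ge1$,*
$$
\mathbb E|F_r(x)-F_r^\circ(\xi)|+\mathbb E|F_r(G)-F_r^\circ(G)|+\mathbb E|\widehat V-V|\le C\eta^{1/4}.
$$

*Proof.* Let $d_i=|Ae_i|^2$, so that $\sum_i d_i=1$ and $d_i\le\eta$. Since $\|A\|_{\rm op}\le1$ and $A_{ii}=0$, we have $|A^re_i|^2\le d_i$ and $|(A^r)_{ii}|\le d_i$. Thus $\mathbb E(F_r(z)-F^\circ_r(z))^2\le C\eta$ for $z=\xi$ and $z=G$.

Draw independent Bernoulli labels, then flip uniformly chosen labels of the over-represented group until the sizes are $n_1,n_2$. The result is a uniform labeling. The pairs $(x_i,\xi_i)$ are exchangeable, and $\mathbb P(x_1\ne\xi_1)\le N^{-1/2}$.

Let $w$ be an exchangeable vector and $D$ a symmetric, jointly exchangeable array. Expanding the squares and using $A\mathbf1=0$ gives
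$$
\begin{aligned}
\mathbb E|Aw|^2&=\mathbb Ew_1^2-\mathbb Ew_1w_2\le2\,\mathbb Ew_1^2,\\
\mathbb E\Big(\sum_{i\ne j}A_{ij}D_{ij}\Big)^2&=2\,\mathbb E\big[D_{12}^2-2D_{12}D_{13}+D_{12}D_{34}\big]\le8\,\mathbb ED_{12}^2 .
\end{aligned}\tag{3}
$$
In particular, $\mathbb EV\le2$ and $\mathbb EF^2\le C$. Taking $D_{ij}=x_ix_j-\xi_i\xi_j$ gives $\mathbb E|F_1(x)-F_1(\xi)|\le CN^{-1/4}$. Taking $w=x-\xi$ and writing $\tilde y=A\xi$ gives $\mathbb E|y-\tilde y|^2\le CN^{-1/2}$. For $r\ge2$,
$$
|F_r(x)-F_r(\xi)|\le|y-\tilde y|\,(|y|+|\tilde y|).
$$
Since $N^{-1}\le\eta$, the first two terms are bounded as claimed.

For the third, let $(I,J)$ be a uniform cross pair. By (1), $\widehat V=\frac N2\operatorname{Var}(y_J-y_I-A_{IJ}/\sigma)$. Let $V_0$ be the same expression without $A_{IJ}$. Then
$$
V_0\le CV,\qquad |\widehat V^{1/2}-V_0^{1/2}|\le CN^{-1/2},\tag{4}
$$
because the mean of $A_{IJ}^2$ is at most $1/(n_1n_2)$. The sums of $y$ over the two groups are $\pm\sigma F$, so
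$$
V_0=V+\frac{1-2\pi}{2\sigma}\sum_ix_iy_i^2-\frac{N\sigma^2}2\big(n_1^{-2}+n_2^{-2}\big)F^2 .
$$
The last term has mean $O(1/N)$. Since $\mathbb E\tilde y_i^4\le Cd_i^2$, Cauchy–Schwarz shows that replacing $\sum x_iy_i^2$ by $\sum\xi_i\tilde y_i^2$ costs at most $CN^{-1/4}$ in $L^1$.

It remains to bound $\mathbb E(\sum_i\xi_i\tilde y_i^2)^2$. The diagonal terms total at most $C\eta$. For $i\ne j$, condition on all other coordinates. Then $\xi_j\tilde y_i^2$ and $\xi_i\tilde y_j^2$ are independent. The first has conditional mean
$$
2A_{ij}(\tilde y_i-A_{ij}\xi_j)+A_{ij}^2\,\mathbb E\xi_1^3,
$$
whose second moment is at most $C\eta A_{ij}^2$, and the second is symmetric. So the off-diagonal terms also total at most $C\eta$. ∎

**Lemma 3.3 (Invariance).** *Let $R\ge1$ and $0<\gamma\le1$, and suppose $|\varphi^{(j)}|\le C\gamma^{-j}$ for $j=1,2,3$. If $\Psi(z)$ is any of $\Pi_R(\ell_z)$, $\ell_z(R)$, $\ell_z(-R)$ or $F_1(z)$, then*
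$$
|\mathbb E\varphi(\Psi(x))-\mathbb E\varphi(\Psi(G))|\le C\big(\gamma^{-1}e^{2R}\eta^{1/4}+\gamma^{-3}e^{6R}\eta^{1/2}\big).
$$

*Proof.* Let $\|\cdot\|$ be the supremum norm on $[-R,R]$. The derivatives of $s\mapsto\log\int e^{\ell+sb}$, over either half of this interval, are cumulants of $b$. Since $\Pi_R$ is the logistic function of the difference of two such logarithms,
$$
|\partial_s^j\,\Pi_R(\ell+sb)|\le C\|b\|^j,\qquad j=1,2,3,
$$
for all continuous $\ell$ and $b$. Point evaluations satisfy the same bounds.

We have $\ell_z(t)=-\frac12\sum_{r\ge1}(2t)^rF_r(z)/r!$. Define $\ell_z^\circ$ by using $F_r^\circ$ instead. Lemma 3.2 bounds $\mathbb E\|\ell_x-\ell^\circ_\xi\|$ and $\mathbb E\|\ell_G-\ell_G^\circ\|$ by $Ce^{2R}\eta^{1/4}$. This accounts for the first error term.

Now replace $\xi_i$ by $G_i$, one coordinate at a time. The function $\ell_z^\circ$ is affine in $z_i$, with slope
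$$
b_i(t)=-\sum_{r\ge1}\frac{(2t)^r}{r!}\sum_{j\ne i}(A^r)_{ij}z_j .
$$
Each inner sum has $L^4$ norm at most $C\sqrt{d_i}$, so $\mathbb E\|b_i\|^3\le Ce^{6R}d_i^{3/2}$. The first two moments of $\xi_i$ and $G_i$ agree. By Taylor's formula, step $i$ therefore costs at most $C\gamma^{-3}e^{6R}d_i^{3/2}$. Sum these costs using $\sum d_i^{3/2}\le\sqrt\eta$. The same argument applies to $F_1$, whose slope is $2(Az)_i$. ∎

**Theorem 3.4 (Validity of the path test).** *For every pooled sample and every symmetric kernel with $A\neq0$,*
$$
\boxed{\quad\sup_{0\le\alpha\le1}\big|\mathbb P(p_{\rm path}\le\alpha)-\alpha\big|\le C\eta^{1/56}.\quad}
$$

*Proof.* We may assume $\eta^{1/56}\le\frac12$. We first show that
$$
\mathbb E\,\omega_R(\ell_x)+\mathbb E\,\omega_R(\ell_G)\le C\delta^2\quad\text{if}\quad\eta^{1/56}\le\delta\le\tfrac12,\quad R=4\log(1/\delta).\tag{5}
$$
The logistic function $\varphi(s)$ lies between $\frac12\min(1,e^s)$ and $e^{s/2}$. Theorem 2.3 gives $\mathbb E\varphi(\ell_G(\pm R))\le\sqrt2\,\delta^2$. By Lemma 3.3 with $\gamma=1$, passing to $x$ costs at most $C(\delta^6+\delta^4)$. This proves (5).

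Lemma 3.1(b) and Markov's inequality now give $\mathbb P(|\Pi-\Pi_R|>\delta)\le C\delta$ for both $\ell_x$ and $\ell_G$. Apply Lemma 3.3 to $\Pi_R$, with indicators of half-lines smoothed at scale $\gamma=\delta$. The error is at most $C(\delta^5+\delta)$. Hence
$$
\mathbb P(\Pi(\ell_G)\le\alpha-3\delta)-C\delta\ \le\ \mathbb P(p_{\rm path}\le\alpha)\ \le\ \mathbb P(\Pi(\ell_G)\le\alpha+3\delta)+C\delta .
$$
Take $\delta=\eta^{1/56}$ and use Theorem 2.3. ∎

## 4 From the One-Swap Variance to the Whole Path

Define a positive measure $\mu$ on the spectrum of $A$ by $\int f\,d\mu=y^\top f(A)y$. Its mass is $V$. For any finite positive measure $\nu$ on $[-1,1]$, put
$$
\ell^\nu(t)=-tF-\int\psi_t\,d\nu,\qquad \psi_t(\lambda)=\frac{e^{2t\lambda}-1-2t\lambda}{2\lambda^2}=2t^2\!\int_0^1(1-s)e^{2t\lambda s}\,ds.\tag{6}
$$
Each $\ell^\nu$ is concave, and $\ell^\mu=\ell_x$. Every odd derivative of $\psi_t$ in $\lambda$ has the sign of $t$. This is why the approximations below err on the conservative side.

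### 4.1 The one-swap variance

**Theorem 4.1 (One-swap calibration).** *For every $\alpha\in[0,1]$,*
$$
\mathbb P(p_{\rm swap}\le\alpha)\le\alpha+C\big(\eta^{1/56}+\kappa^{1/3}\big).
$$

*Proof.* Let $\delta=\max(\eta^{1/56},\kappa^{1/3})$, which we may assume is at most $\frac12$, and take $R$ as in (5). For $\lambda\ge-\kappa$, we have $\psi_t(\lambda)\ge t^2e^{-2R\kappa}$ when $0\le t\le R$, and $\psi_t(\lambda)\le t^2e^{2R\kappa}$ when $-R\le t\le0$. Thus Lemma 3.1(c) applies to $\tilde\ell(t)=-tF-t^2\widehat V$ with
$$
\varepsilon=R^2|\widehat V-V|+R^2(e^{2R\kappa}-1)V .
$$
By Lemma 3.2, $\mathbb E\varepsilon\le C(R^2\delta^{14}+R^3\delta^3)\le C\delta^2$. Equations (2) and (5) give $\mathbb E(p_{\rm path}-p_{\rm swap})_+\le C\delta^2$. Conclude by Markov's inequality and Theorem 3.4. ∎

For Gaussian labels and nonnegative eigenvalues, the comparison has no error. Theorem 2.3 then gives
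$$
\mathbb P\Bigg(\frac{\sum_i\lambda_i(G_i^2-1)}{\sqrt{2\sum_i\lambda_i^2G_i^2}}>z\Bigg)\le1-\Phi(z)\qquad(z\in\mathbb R),\tag{7}
$$
for all $\lambda_i\ge0$ that are not all zero. Drton and Xiao (2016) study the corresponding uncentered ratio.

### 4.2 A decreasing sequence of valid $p$-values

Fix a label-free number $\lambda_0\in[-1,\lambda_{\min}(A)]$. The choice $-1$ is always allowed. Let $\nu_m$ be the $m$-point Gauss–Radau rule for $\mu$ with prescribed node $\lambda_0$. If $\mu$ has at most $m-1$ atoms other than $\lambda_0$, take $\nu_m=\mu$.

We use the following standard facts (Golub and Meurant, 2010, Chapter 6). The rule is a positive measure on $[\lambda_0,1]$. It reproduces the moments of $\mu$ through degree $2m-2$ and is determined by them. For smooth $f$ and some $\zeta\in[\lambda_0,1]$,
$$
\int f\,d(\mu-\nu_m)=\frac{f^{(2m-1)}(\zeta)}{(2m-1)!}\,\min_q\int(\lambda-\lambda_0)\,q(\lambda)^2\,d\mu(\lambda),\tag{8}
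$$
where $q$ ranges over monic polynomials of degree $m-1$.

The required moments are inner products among $Ax,\dots,A^mx$. Thus $m$ matrix–vector products determine $p_m:=\Pi(\ell^{\nu_m})$.

**Theorem 4.2 (Monotone approximation).** *For every labeling, $p_1\ge p_2\ge\dots\ge p_{\rm path}$. For every $m\ge1$ and $\alpha\in[0,1]$,*
$$
\alpha-C\big(\eta^{1/56}+e^{-m/10}\big)\le\mathbb P(p_m\le\alpha)\le\alpha+C\eta^{1/56}.
$$

*Proof.* By (8), $\ell^{\nu_m}\ge\ell_x$ for $t\ge0$, and $\ell^{\nu_m}\le\ell_x$ for $t\le0$. Hence $p_m\ge p_{\rm path}$, and the upper bound follows from Theorem 3.4. Since $\nu_m$ is also the $m$-point rule for $\nu_{m+1}$, the same argument gives $p_m\ge p_{m+1}$.

Put $n=2m+1$. Using the monic Chebyshev polynomial, the minimum in (8) is at most $32\cdot4^{-m}V$. For $|t|\le R$, (6) gives $|\psi_t^{(2m-1)}|\le4^mR^ne^{2R}/(n(n-1))$ on $[-1,1]$. Therefore
$$
\sup_{|t|\le R}|\ell^{\nu_m}(t)-\ell_x(t)|\le32\,V\,\frac{R^ne^{2R}}{n!}.\tag{9}
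$$
Let $\delta=\max(\eta^{1/56},e^{-n/20})$, again assumed at most $\frac12$, and take $R$ as in (5). Then $R\le n/5$, so the right side of (9) has mean at most $64(e^{7/5}/5)^n\le64e^{-n/10}\le64\delta^2$. Lemma 3.1(c) and (5) give $\mathbb E(p_m-p_{\rm path})\le C\delta^2$. Markov's inequality and Theorem 3.4 give the lower bound. ∎

### 4.3 Independent samples

Let $k$ be a positive semi-definite kernel with a mean embedding under a law $P_0$. Write $\bar k$ for the $P_0$-centered kernel, and assume $0<s^2:=\iint\bar k^2\,dP_0\,dP_0<\infty$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of its integral operator, with orthonormal eigenfunctions $\phi_l$. Both $k$ and $P_0$ may depend on $N$. The next condition is the moment condition of Shekhar et al. (2022, Theorem 5).

**Corollary 4.3 (Validity in all regimes).** *Suppose the $Z_i$ are i.i.d. from $P_0$ and $\mathbb E\bar k(Z_1,Z_2)^4=o(Ns^4)$. Then $\eta\to0$ and $\kappa\to0$ in probability. Hence $p_{\rm path}$ is asymptotically uniform, and $p_{\rm swap}$ and all $p_m$ are asymptotically valid.*

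*Proof.* Scale so that $s=1$, and leave $A$ unnormalized. Let $B_{ij}=\bar k(Z_i,Z_j)\mathbf 1\{i\ne j\}$. Then $A$ is also the U-centering of $B$, with coefficients $\bar a_i$ satisfying
$$
|\bar a|\le C|B\mathbf1|/N,\qquad\|A-B\|_F\le2\sqrt N\,|\bar a|.\tag{10}
$$
Since $\mathbb E|B\mathbf 1|^2=N(N-1)$, we have $\|A-B\|_F=O_P(\sqrt N)$. Both $\operatorname{Var}\|B\|_F^2$ and $\mathbb E\sum_i|Be_i|^4$ are at most $CN^3\mathbb E\bar k^4=o(N^4)$. So $\|A\|_F/N\to1$ and $\eta\to0$ in probability.

Fix $\varepsilon>0$. Write $\bar k=k'+k''$ with $k'=\sum_{\lambda_l>\varepsilon}\lambda_l\phi_l\otimes\phi_l$, and split $B=B'+B''$ accordingly. The function $\varrho(z)=\mathbb E\bar k(z,Z_1)^2=\sum_l\lambda_l^2\phi_l(z)^2$ satisfies $\mathbb E\varrho^2=o(N)$ and $k'(z,z)\le\varrho(z)/\varepsilon$. Since $k'$ is positive semi-definite,
$$
\lambda_{\min}(B')\ge-\max_i\varrho(Z_i)/\varepsilon=-o_P(N),\qquad \mathbb Ek'^4\le(\mathbb E\varrho^2)^2/\varepsilon^4=o(N^2).
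$$
In particular, $\mathbb Ek''^4=o(N^2)$. Sorting closed walks of length four by their repeated indices gives
$$
\mathbb E\operatorname{tr}(B'')^4\le N^4\sum_{\lambda_l\le\varepsilon}\lambda_l^4+2N^3\,\mathbb E\varrho^2+N^2\,\mathbb Ek''^4\le(\varepsilon^2+o(1))N^4 .
$$
Thus $\mathbb P(\|B''\|_{\rm op}>\varepsilon^{1/4}N)\le\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, $\kappa\to0$ in probability. ∎

## 5 From the Path to Power

We first show that nothing is lost when the spectrum is flat, and that the usual detection rate is kept for every spectrum. We then show that unequal eigenvalues produce a gain.

### 5.1 Flat and diffuse spectra

**Theorem 5.1 (Agreement with full relabeling).** *Suppose that, in probability under $H_0$, $\eta\to0$ and $\|A^2-\lambda A\|_F\to0$ for a constant $\lambda\in[0,1]$. Then $p-p_{\rm perm}\to0$ in probability for $p=p_{\rm path}$ and for $p=p_m$ with $m\ge2$. If $\lambda=0$, this also holds for $p=p_{\rm swap}$. The conclusions persist under contiguous alternatives, including contiguous mixtures of alternatives.*

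*Proof.* By passing to subsequences, we may treat the matrices as deterministic. Since $\mathbb Exx^\top\preceq2I$,
$$
D:=\int(\zeta-\lambda)^2\,d\mu(\zeta)=|(A^2-\lambda A)x|^2
$$
has mean tending to zero. By Lemma 3.2, $V-1-\lambda F$ differs by $o_P(1)$ from $\sum_{i\ne j}(A^2-\lambda A)_{ij}\xi_i\xi_j$, which tends to zero in $L^2$.

For $m\ge2$, the measure $\nu_m$ has the same $V$ and $D$ as $\mu$. Fix $\delta\le\frac12$ and $R=4\log(1/\delta)$. By Cauchy–Schwarz, both $\ell_x$ and $\ell^{\nu_m}$ are uniformly within $o_P(1)$ on $[-R,R]$ of
$$
\ell_F^*(t)=-tF-(1+\lambda F)\psi_t(\lambda)=-\psi_t(\lambda)-F\int_0^te^{2\lambda s}\,ds .
$$
When $\lambda=0$, so is $-tF-t^2\widehat V$. Put $H(F)=\Pi_R(\ell^*_F)$. Lemma 3.1 and (5) give $\limsup\mathbb E|p-H(F)|\le C\delta^2$ for each $p$ in the statement.

By Theorem 3.4, the distribution function of $H(F)$ is therefore eventually within $C\delta$ of the uniform one. The display shows that $H$ is strictly decreasing, so $p_{\rm perm}$ is this distribution function evaluated at $H(F)$. Thus $|p_{\rm perm}-H(F)|\le C\delta$. Let $\delta\to0$. Contiguity preserves convergence in probability. ∎

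The case $\lambda=0$ is the diffuse regime $\|A\|_{\rm op}/\|A\|_F\to0$, typical of high dimension and small bandwidth. There the one-swap test avoids the loss incurred by splitting. It is also asymptotically exact, so the constant $4$ in Definition 2.2 cannot be increased.

### 5.2 Detection rate

**Theorem 5.2 (Consistency).** *Let the groups be independent i.i.d. samples from $P_1$ and $P_2$. Define $s$ as in Section 4.3, with $P_0=\pi P_1+(1-\pi)P_2$. The laws and the kernel may depend on $N$. If*
$$
\Theta:=N\,\mathrm{MMD}^2(P_1,P_2)/s\to\infty,
$$
*then $p_{\rm path}$, $p_{\rm swap}$ and all $p_m$ tend to zero in probability.*

*Proof.* Take $s=1$ and leave $A$ unnormalized. Write $P_1-P_2=uP_0$, where $|u|\le C$, and let $f(z)=\int\bar k(z,\cdot)\,u\,dP_0$. In $L^2(P_0)$, we have $\|f\|^2\le\langle u,f\rangle=\Theta/N\le C$.

For $i\ne j$, $\mathbb E[B_{ij}\mid Z_i]=\sigma x_jf(Z_i)$. Conditioning on $Z_i$ in each row and using $P_1,P_2\le CP_0$ gives
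$$
\mathbb E\|B\|_F^2+\mathbb E|B\mathbf1|^2\le CN^2,\qquad\mathbb E|Bx|^2\le CN^2(1+\Theta).
$$
By (10) and (4), $\|A\|_F=O_P(N)$, and $V$ and $\widehat V$ are $O_P(N^2\Theta)$. The Hoeffding decomposition gives $\operatorname{Var}T\le C(\|f\|^2/N+N^{-2})$, while $\mathbb ET=\Theta/N$. Hence $F=\sigma^2N\Theta(1+o_P(1))$, and $F/\widehat V^{1/2}\to\infty$.

This proves the claim for $p_{\rm swap}$ on the event $v_*>0$. If $v_*=0$, we use in this theorem the value $\Pi(t\mapsto-tF)$ given by (2), which is zero when $F>0$. Theorem 4.1 was proved for that version as well.

Finally, take $\tau=1/(N\sqrt\Theta)$. Then
$$
\ell^{\nu_1}(-\tau)\ge\tau F-\tau^2Ve^{2\tau\|A\|_F}\to\infty .
$$
Lemma 3.1(a) gives $p_1\to0$, and Theorem 4.2 covers the remaining $p$-values. ∎

This is the separation condition through which the Gaussian-kernel MMD attains the minimax rate over Sobolev balls (Li and Yuan, 2024).

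### 5.3 Efficiency gain over full relabeling

Fix $P_0$ and a bounded characteristic kernel, scaled so that $s=1$. Then $\sum_l\lambda_l<\infty$, and the $\phi_l$ are bounded and form a basis of the mean-zero functions in $L^2(P_0)$. Let $u=\sum_lu_l\phi_l$ be bounded, with $\sum_l u_l^2=1$. For $b>0$, consider independent observations with laws
$$
Z_i\sim\big(1+b\,x_i\,u/\sqrt N\big)P_0.\tag{11}
$$
The Neyman–Pearson test that knows $P_0$ and $u$ has limiting power $\Phi(b-z_{1-\alpha})$.

We compare tests by letting first $N\to\infty$ and then $\alpha\to0$, as in Wieand (1976). Put $b=c\sqrt{2\log(1/\alpha)}$. A test has *efficiency* $e$ against $u$ if, as $\alpha\to0$,

- the $\liminf_N$ of its power tends to one whenever $c^2e>1$;
- the $\limsup_N$ of its power tends to zero whenever $c^2e<1$.

The Neyman–Pearson test has efficiency one. Since $b^2$ is proportional to the sample size, $1/e$ is the relative sample size that a test needs.

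**Lemma 5.3 (Local limit).** *Let $W_l=G_l+bu_l$, with $G_l$ independent standard normals. Under (11), jointly for finitely many continuous $f$,*
$$
F\Rightarrow\sum_l\lambda_l(W_l^2-1),\qquad\int f\,d\mu\Rightarrow\sum_l\lambda_l^2f(\lambda_l)W_l^2 .
$$
*The permutation critical value of $F$ converges in probability to the $(1-\alpha)$-quantile $q_\alpha$ of $\sum_l\lambda_l(G_l^2-1)$.*

*Proof.* First let $b=0$. Put $v_l=N^{-1/2}(\phi_l(Z_i))_{i\le N}$ and $A_L=\sum_{l\le L}\lambda_lv_lv_l^\top$. The proof of Corollary 4.3 and the law of large numbers for U-statistics give
$$
\|A-A_L\|_F^2\to\sum_{l>L}\lambda_l^2\quad\text{in probability}.
$$
The $v_l$ are asymptotically orthonormal, and the $\langle v_l,x\rangle$ converge jointly to the $G_l$. Given the unlabeled sample, $|(A-A_L)x|^2$ has mean at most $2\|A-A_L\|_F^2$. Letting $N\to\infty$ and then $L\to\infty$ proves the second limit for polynomials. Uniform approximation on $[-1,1]$ extends it to continuous $f$.

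Before normalization, $x^\top(A-B)x=2\sum_i\bar a_ix_i^2=O_P(\sqrt N)$. In $x^\top Bx/N$, the terms with $l>L$ have mean zero and variance at most $2\sum_{l>L}\lambda_l^2$. The remaining terms equal $\sum_{l\le L}\lambda_l(\langle v_l,x\rangle^2-1)+o_P(1)$. This proves the first limit.

By Lemma 3.3, the permutation law of $F$ has the same weak limit as $G^\top AG$. The difference between $G^\top AG$ and $G^\top A_LG-\operatorname{tr}A_L$ has mean zero and variance $2\|A-A_L\|_F^2$. So the limit is $\sum_l\lambda_l(G_l^2-1)$. Its distribution function is continuous and strictly increasing on its support, so the quantiles converge.

The log likelihood ratio of (11) converges, jointly with the statistics above, to $b\sum_l u_lG_l-b^2/2$. Contiguity and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) give the result for $b>0$. ∎

**Theorem 5.4 (Full efficiency).** *Against every such $u$,*
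$$
\boxed{\quad e_{\rm path}=1,\qquad e_{\rm perm}=\frac{\sum_l\lambda_lu_l^2}{\lambda_1},\qquad e_{\rm swap}=\frac{(\sum_l\lambda_lu_l^2)^2}{2\sum_l\lambda_l^2u_l^2}.\quad}
$$
*For each $c>1$, the power of $p_m$ also tends to one for all $m\ge m_0$, where $m_0$ does not depend on $N$ or $\alpha$. If $u$ is an eigenfunction, $p_2$ already has efficiency one.*

The formula for $e_{\rm perm}$ has the classical form for quadratic statistics (Nikitin, 1995). It is strictly below one unless $u$ lies in the top eigenspace.

*Proof.* The path test and each $p_m$ have asymptotic level at most $\alpha$. Their limiting power is therefore at most $\Phi(b-z_{1-\alpha})$, which tends to zero for $c<1$.

For fixed $\tau>0$, Lemma 5.3 and (6) give
$$
\ell_x(-\tau)\Rightarrow\Lambda_\tau:=\tfrac12\sum_l\big(1-e^{-2\tau\lambda_l}\big)W_l^2-\tau\sum_l\lambda_l .
$$
By Lemma 3.1(a),
$$
\liminf_N\mathbb P(p_{\rm path}\le\alpha)\ge\mathbb P\big(\Lambda_\tau>\log(1/\alpha)\big).\tag{12}
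$$
As $b\to\infty$, $2\Lambda_\tau/b^2$ tends in probability to $\sum_l(1-e^{-2\tau\lambda_l})u_l^2$. This sum increases to one with $\tau$. For $c>1$, choose $\tau$ so that it exceeds $c^{-2}$. The right side of (12) then tends to one, proving $e_{\rm path}=1$.

For this $\tau$, (9) gives $\ell^{\nu_m}(-\tau)\ge\ell_x(-\tau)-\varepsilon_mV$ with constants $\varepsilon_m\to0$. The limit of $V$, divided by $b^2$, tends to $\sum_l\lambda_l^2u_l^2\le1$. The same argument thus applies to $p_m$ for all large $m$.

Suppose $u$ is an eigenfunction with eigenvalue $\lambda$. The measures $\mu$ and $\nu_2$ agree on quadratics, so Taylor expansion at $\lambda$ gives
$$
|\ell^{\nu_2}(-\tau)-\ell_x(-\tau)|\le C_\tau\int(\zeta-\lambda)^2\,d\mu(\zeta).
$$
The integral converges to $\sum_l\lambda_l^2(\lambda_l-\lambda)^2G_l^2$, which does not depend on $b$. Hence $m=2$ suffices for every $c>1$.

For the permutation test, $q_\alpha\sim2\lambda_1\log(1/\alpha)$. Indeed, the null limit is at least $\lambda_1G_1^2-\sum_l\lambda_l$, and its moment generating function is finite below $1/(2\lambda_1)$. The limit of $F$, divided by $b^2$, tends to $\sum_l\lambda_lu_l^2$. This gives $e_{\rm perm}$.

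Finally, $\widehat V-V\to0$ in probability by Lemma 3.2 and contiguity. The limit of $F/\sqrt{2\widehat V}$, divided by $b$, therefore tends to $\sqrt{e_{\rm swap}}$. Compare this with $z_{1-\alpha}\sim\sqrt{2\log(1/\alpha)}$. ∎

Running the path backward replaces the weights $\lambda_l$ by $1-e^{-2\tau\lambda_l}$. Conditioning thus performs a spectral regularization at all values of $\tau$ at once. A gain is also visible at a fixed level.

**Corollary 5.5 (Gain at a fixed level).** *Suppose there are infinitely many positive eigenvalues. Fix $\alpha\in(0,1)$ and $\theta>\sum_j\lambda_j$, and take $u=\phi_l$ and $b^2=\theta/\lambda_l$. As $l\to\infty$, the limiting power of the path test tends to one. That of the permutation test tends to*
$$
\mathbb P\Big(\sum_j\lambda_j(G_j^2-1)+\theta>q_\alpha\Big).
$$

*Proof.* We have $\lambda_lW_l^2\to\theta$ in probability, so Lemma 5.3 gives the second claim. Also $\Lambda_\tau\ge\tau(\theta-\sum_j\lambda_j)+o_P(1)$. Take $\tau$ large in (12). ∎

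For example, suppose $\lambda_1$ carries nearly all of the trace and $\theta$ is just above the trace. At $\alpha=0.05$, the permutation test has power close to $\mathbb P(\chi_1^2>2.84)\approx0.09$, while the power of the path test approaches one.

## 6 Design and Implementation

In this section $A$ is unnormalized.

### 6.1 Choice of the prescribed node

For a positive semi-definite kernel and $z\perp\mathbf 1$,
$$
z^\top Az=z^\top Kz-\sum_i(K_{ii}-2a_i)z_i^2 .
$$
Hence $\lambda_0=-\min\{\|A\|_F,\ \max_i(K_{ii}-2a_i)\}$ is admissible, and no eigenvalue of $A$ has to be computed.

### 6.2 Choice of depth

Computing $p_m$ takes $O(mN^2)$ operations, followed by a quadrature rule of size $m$ and two scalar integrals. For $m=2$, put $M_j=y^\top(A-\lambda_0I)^jy$. When $M_2>0$,
$$
\nu_2=\Big(V-\frac{M_1^2}{M_2}\Big)\delta_{\lambda_0}+\frac{M_1^2}{M_2}\,\delta_{\lambda_0+M_2/M_1}.
$$
Every $p_m$ exceeds or equals $p_{\rm path}$ for every labeling. One may therefore increase $m$ after seeing the results, with no correction to the level.

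The second product matters at low rank. For a rank-one kernel, the ratio in (7) is $(|G|-1/|G|)/\sqrt2$. The one-swap test at nominal level $0.05$ then has limiting size about $0.007$. By Theorem 5.1, $p_2$ has limiting size $0.05$.

### 6.3 An exactly valid version

If finite-sample exactness is required, use $-p_{\rm path}$ as the statistic in an ordinary permutation test. By Theorem 3.4, the resulting $p$-value is within $C\eta^{1/56}$ of $p_{\rm path}$ for every labeling. This version is exactly valid and retains the conclusions of Theorems 5.1 and 5.4 and Corollary 5.5.

## 7 Conclusion

Restricting the reference distribution to a swap path does improve the MMD test, provided that the path follows the swap increments and its points are weighted by their conditional null density. The $p$-value is asymptotically uniform for every spectrum, can be bounded by a few matrix–vector products, and has efficiency one in every bounded local direction.

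The results have three limits. The path consists of real-valued labels, so validity without permutation is approximate, and the exponent $1/56$ is too small to give useful numerical guarantees. We do not claim dominance over the permutation test against every alternative at a fixed level. We have not run simulations. A sharp error rate, and an exact analogue built from discrete swaps, remain open.
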